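# A Simple Justification of the Common Neighbors Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

A familiar way to suggest a link for a node is to pick the non-neighbor with which it has the most neighbors in common. The main theorem of (Sarkar, Chakrabarti & Moore, 2010) justifies this rule in a latent space model: with high probability, the node picked is almost as close as the closest non-neighbor. The original proof estimates the volume shared by two balls with an empirical Bernstein inequality, and then inverts an integral formula for that volume. We give a self-contained proof that needs neither step. Two well-placed nodes suffice to eliminate every distant candidate, so we only have to check that two small regions are occupied. The argument yields the theorem with its original constants, and in fact with a smaller error term.

## 1 Introduction

Link prediction asks which of the absent edges of a network are most likely to appear. Counting common neighbors is among the oldest answers, and it competes well with far more elaborate methods (Liben-Nowell & Kleinberg, 2003). An explanation was given by (Sarkar et al., 2010). In their model, nodes are random points in a latent space and nearby points are linked, so the ideal prediction for a node is its closest non-neighbor. Their Theorem 3.2 says that counting common neighbors comes within a vanishing additive error of this ideal.

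Their proof converts counts into estimates of distance. However, we can show that a candidate loses without knowing its count, even approximately. It is enough to exhibit a rival that has all of the candidate's common neighbors, and one more. This observation leads to the following contributions:

- We prove the theorem without concentration inequalities or calculus. The geometry consists of two quadratic inequalities. The probability consists of the fact that $n$ independent points all miss a set of measure $v$ with probability $(1-v)^n$.
- We obtain an error term of order $N^{-1/D}$ for $N$ nodes in dimension $D$. For a fixed radius, the original term is of order $N^{-1/(2D)}$.
- The proof allows ties to be broken arbitrarily, accounts for the predicted node being chosen from the data, and covers nodes near the boundary of the latent space.

Section 2 reviews earlier work and the model. Section 3 proves the theorem, and section 4 checks the effect of the boundary. We conclude in section 5.

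## 2 Review of Previous Work

We first describe the existing analyses and the ideas that we borrow. We then state the model and the bound to be proved.

### 2.1 Analyses of Common Neighbors

The proof in (Sarkar et al., 2010) studies the volume $A(d)$ shared by two balls of radius $r$ whose centers are $d$ apart. It has three parts.

1. The empirical Bernstein inequality (Maurer & Pontil, 2009) ties the number of common neighbors to $A(d)$.
2. An integral formula for spherical caps is differentiated, to find where $A^{-1}$ is steepest.
3. A ball inscribed in the intersection turns this into an explicit bound on distance.

The inequality in the first part holds for a fixed pair of nodes, but is applied to nodes selected from the same sample. The routine repair is a union bound, which puts an extra factor of $N$ inside the logarithms.

Later work in this model uses the same Bernstein-type estimates (De & Chakrabarti, 2021; Mao et al., 2024). Sharper distance estimates, again from concentration and the inversion of a volume function, appear in (Dani et al., 2022). A hyperbolic version of the model is studied by (Shi & Meyer, 2026). We know of no earlier proof of the theorem that avoids estimating the counts.

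Our ingredients have precedents in other problems. The idea of finding a vertex nearer to a center whose neighborhood covers part of another vertex's neighborhood comes from pursuit games on random geometric graphs (Beveridge et al., 2012; Alon & Prałat, 2014). Exposing random points one region at a time is standard; see, for example, the greedy routing analysis in (Dani et al., 2022). Our Lemma 3.2 is a variant of the inscribed ball in part 3 above. What we add is a choice of two regions that have no effect on the scores of distant candidates, yet supply a rival that beats them all.

### 2.2 The Latent Space Model

There are $N\ge 2$ nodes, placed independently and uniformly in a closed ball $\Omega\subset\mathbb R^D$ of unit volume. Two nodes are linked when their distance is less than $r$. We write $V(\rho)=V(1)\rho^D$ for the volume of a ball of radius $\rho$.

Fix a node $i$ and condition on its position. For a non-neighbor $j\neq i$, let $d_j$ be its distance from $i$, and let $\eta_j$ be the number of neighbors it shares with $i$. Among the non-neighbors, OPT minimizes $d_j$ and MAX maximizes $\eta_j$. (If there are no non-neighbors, there is nothing to predict.) For $0<\delta<1$, set

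$$
\epsilon_j=\sqrt{\frac{2\,\mathrm{var}_j\,\log(2/\delta)}{N}}+\frac{7\log(2/\delta)}{3(N-1)},
\qquad
\mathrm{var}_j=\frac{\eta_j(1-\eta_j/N)}{N-1},
$$

and let $\epsilon_f=\epsilon_{OPT}+\epsilon_{MAX}$.

**The bound to be proved.** Theorem 3.2 of (Sarkar et al., 2010) asserts that, with high probability,

$$
d_{OPT}\le d_{MAX}\le d_{OPT}+2r\left(\frac{\epsilon_f}{V(r)}\right)^{1/D}
= d_{OPT}+2\left(\frac{\epsilon_f}{V(1)}\right)^{1/D}. \tag{1}
$$

The probability stated in their accompanying lemma is $1-2\delta$. We will obtain $1-\delta$.

Their proof recovers $d_{MAX}$ from $A(d_{MAX})$, and so implicitly assumes $d_{MAX}\le 2r$. This holds as soon as MAX shares one neighbor with $i$. Some such condition is necessary: for very small $r$ the graph has no edges, and every node ties for MAX. We will need the condition only for very sparse graphs.

## 3 Common Neighbors in the Deterministic Model

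Place $i$ at the origin, and identify nodes with their positions. Define $v$ and $h$ by

$$
v=\frac{\log(2/\delta)}{N-1},\qquad V(h/2)=4v .
$$

Until Theorem 3.4 we assume $h\le r$. Call a node $x$ *far* if $|x|>r+h$. We will show that MAX is unlikely to be far, using two disjoint regions, the *core* and the *shell*:

$$
C=\{z:|z|<h\},\qquad S=\{y: r\le |y|\le r+h\}.
$$

Neither region contains a far node. A node in the shell is not linked to $i$, and a node in the core is not linked to any far node. Therefore:

$(\ast)$ *The far nodes and their counts $\eta$ are determined by the nodes outside $C\cup S$.*

**Motivating Example.** On a line, take a far node $x>r+h$. Any node $y\in[r,r+h/2)$ is linked to all the common neighbors of $i$ and $x$. Any node $z\in(h/2,h)$ is linked to $i$ and $y$, but not to $x$. If both intervals are occupied, then $y$ beats $x$.

In $D$ dimensions, the two intervals become a half-ball and an ellipsoid. We will use Stewart's identity, which is verified by expanding the squares: for any point $k$, unit vector $e$, and numbers $t>0$ and $a$,

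$$
|k-ae|^2=\Big(1-\frac at\Big)|k|^2+\frac at\,|k-te|^2-a(t-a). \tag{2}
$$

**Lemma 3.1** *Let $x$ be far, and let $e=x/|x|$. The half-ball*

$$
Y(x)=\{re+w:\ |w|<h/2,\ \langle w,e\rangle\ge 0\}
$$

*has volume $2v$, and its points satisfy $r\le|y|<r+h/2$. Every node in it is linked to all the common neighbors of $i$ and $x$.*

**Proof:** The first two claims are immediate. If $k$ is a common neighbor of $i$ and $x$, then eq. (2) with $a=r$ and $t=|x|>r+h$ gives

$$
|k-re|^2<r^2-rh<(r-h/2)^2 .
$$

Hence $|k-y|<r$ whenever $|y-re|<h/2$. ■

**Lemma 3.2** *Let $y$ be a node with $r\le|y|<r+h/2$. Put $u=y/|y|$ and $m=(|y|-r+h)/2$. The ellipsoid*

$$
Z(y)=\{(m+s)u+b:\ b\perp u,\ 4s^2+|b|^2<h^2/4\}
$$

*has volume $2v$ and lies in $C$. Every node in it is linked to both $i$ and $y$.*

**Proof:** The set is a ball of radius $h/2$ compressed by a factor of two along $u$, so its volume is $2v$. Let $z\in Z(y)$. Since $2ms\le m^2/3+3s^2$ and $0<m<3h/4$,

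$$
|z|^2=(m+s)^2+|b|^2\le \tfrac43m^2+4s^2+|b|^2<h^2 .
$$

Thus $|z|<h\le r$. The point $2mu-z$ also lies in $Z(y)$, so $|z-2mu|<h$. Finally $|2mu-y|=r-h$, and hence $|z-y|<r$. ■

Both sets depend on the sample. The next lemma shows that this costs nothing, provided each is chosen before we look inside the region containing it.

**Lemma 3.3** *Fix a region $F$, and reveal the labels and positions of the nodes outside $F$. Suppose that, using only this information, we either stop or choose a set $T\subseteq F$ with $\mathrm{vol}(T\cap\Omega)\ge v$. The probability that a set is chosen and contains none of the $N-1$ nodes other than $i$ is at most $\delta/2$.*

**Proof:** Let $f=\mathrm{vol}(F\cap\Omega)$; we may assume $f\ge v$. The number $M$ of unrevealed nodes other than $i$ is $Bin(N-1,f)$. Given what was revealed, these nodes are independent and uniform in $F\cap\Omega$. The probability in question is therefore at most

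$$
E\big[(1-v/f)^M\big]=(1-v)^{N-1}\le e^{-(N-1)v}=\delta/2. \qquad ■
$$

**Theorem 3.4** *For all $N$, $D$, $r$ and $\delta$, with probability at least $1-\delta$, every choice of MAX with $d_{MAX}\le 2r$ satisfies*

$$
r\le d_{OPT}\le d_{MAX}\le r+h=r+2\left(\frac{4\log(2/\delta)}{(N-1)V(1)}\right)^{1/D}, \tag{3}
$$

*and hence satisfies eq. (1). If $h\le r$, the condition $d_{MAX}\le 2r$ can be dropped.*

**Proof:** The first two inequalities in eq. (3) hold by definition. Eq. (3) implies eq. (1), because $r\le d_{OPT}$ and $4v\le 14v/3\le\epsilon_f$. If $h>r$, then $d_{MAX}\le 2r$ already gives eq. (3). It remains to take $h\le r$ and show that, with probability at least $1-\delta$, no far node maximizes $\eta$.

If there are no far nodes, we stop. Otherwise we pick three nodes, always taking the smallest label when there is a choice:

1. a node $x$ with the largest count among the far nodes;
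2. a node $y$ in $Y(x)\subseteq S$;
3. a node $z$ in $Z(y)\subseteq C$.

By $(\ast)$, the set $Y(x)$ is determined by the nodes outside $S$. Likewise $x$, then $y$, and hence $Z(y)$, are determined by the nodes outside $C$. Each set has volume $2v$, of which at least $v$ lies in $\Omega$. (This is trivial when $i$ is at least $2r$ from the boundary, and section 4 checks it in general.) We apply Lemma 3.3 with $F=S$ and with $F=C$. It shows that step 2 or step 3 fails with total probability at most $\delta$.

Suppose neither fails. By Lemma 3.1, $y$ is a non-neighbor of $i$ that is linked to every common neighbor of $i$ and $x$. By Lemma 3.2, $z$ is a common neighbor of $i$ and $y$. Since $z$ lies in the core, it is not linked to $x$. Thus $\eta_y>\eta_x$, and $y$ beats every far node. ■

## 4 Nodes Near the Boundary

The analysis in (Sarkar et al., 2010) equates probabilities with volumes, and so sets aside the boundary of $\Omega$. Under that convention our proof is already complete. We now show that, wherever $i$ lies, the boundary removes at most half of $Y(x)$ and at most half of $Z(y)$.

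**Lemma 4.1** *Suppose $\Omega$ contains $0$ and $te$, where $t>0$ and $|e|=1$. Let $T$ be a measurable subset of the ball with diameter $[0,te]$, invariant under the reflection $ae+b\mapsto ae-b$, where $b\perp e$. Then $\mathrm{vol}(T\cap\Omega)\ge\mathrm{vol}(T)/2$.*

**Proof:** Let $\Omega$ have center $c$ and radius $R$. A point $ae+b\in T$ has $0\le a\le t$ and $|b|^2\le a(t-a)$. By eq. (2), the average of the two numbers $|ae\pm b-c|^2$ is

$$
|c-ae|^2+|b|^2\le R^2-a(t-a)+|b|^2\le R^2 .
$$

So $\Omega$ contains the point or its reflection, and the reflection preserves volume. ■

Both of our sets are symmetric about their axes. The half-ball $Y(x)$ lies within $h/2$ of $re$. Since $h/2\le r$ and $r+h/2\le|x|$, it lies in the ball with diameter $[0,x]$. The ellipsoid $Z(y)$ lies within $h/2$ of $mu$. Since $h/2\le m$ and $m+h/2\le 2m\le|y|$, it lies in the ball with diameter $[0,y]$. The nodes $i$, $x$ and $y$ belong to $\Omega$, so Lemma 4.1 applies to both sets.

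## 5 Summary and Discussion

We have proved the common neighbors guarantee of (Sarkar et al., 2010) by finding two nodes. One inherits the common neighbors of the best far candidate, and the other gives it a strict lead. The best far candidate can be identified without looking at the core or the shell, which is why no union bound over candidates is needed. The proof also shows that the variance terms in eq. (1) can be deleted. We do not claim that the resulting rate is optimal in every dimension.

The argument relies on links being determined by distance, and it addresses only the quality of the predicted link. Concentration remains the natural tool for estimating the distance between a given pair of nodes, and for models in which the links themselves are random.

## References

Alon, N., & Prałat, P. (2014). Chasing robbers on random geometric graphs: An alternative approach. *Discrete Applied Mathematics*, *178*.

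Beveridge, A., Dudek, A., Frieze, A., & Müller, T. (2012). Cops and robbers on geometric graphs. *Combinatorics, Probability and Computing*, *21*. arXiv:1108.2549.

Dani, V., Díaz, J., Hayes, T. P., & Moore, C. (2022). Reconstruction of random geometric graphs: Breaking the $\Omega(r)$ distortion barrier. arXiv:2107.14323. Extended abstract in *ICALP '22*.

De, A., & Chakrabarti, S. (2021). Differentially private link prediction with protected connections. *AAAI*. arXiv:1908.04849.

Liben-Nowell, D., & Kleinberg, J. (2003). The link prediction problem for social networks. *CIKM '03*.

Mao, H., et al. (2024). Revisiting link prediction: A data perspective. *ICLR*. arXiv:2310.00793.

Maurer, A., & Pontil, M. (2009). Empirical Bernstein bounds and sample-variance penalization. *Conference on Learning Theory*.

Sarkar, P., Chakrabarti, D., & Moore, A. W. (2010). Theoretical justification of popular link prediction heuristics. *Conference on Learning Theory*.

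Shi, J., & Meyer, D. A. (2026). Why weighting matters: A theoretical perspective on link prediction heuristics. arXiv:2610.25686.
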